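# MEDIAN CROSS-VALIDATION WITHOUT SYMMETRY

Claude

*Autonomous unpublished manuscript*

*Abstract:* Median cross-validation (MCV) chooses the number of neighbors in a nearest neighbor median estimate by minimizing the median absolute delete-one residual. Zheng and Yang (1998) proved its uniform strong consistency for a class of symmetric unimodal errors. We determine the error distributions for which this conclusion holds. The setting is that of Hölder curves, fixed designs without large gaps, locally smooth error densities, and a search range that is polynomially large but $o(n/\ln n)$. A necessary and sufficient condition is that an explicit sequence of coverage deficits be positive and decay more slowly than every geometric sequence. Every log-concave density, however skew, satisfies the condition unless its logarithm is affine on a neighborhood of a certain central interval. Gamma and Weibull errors satisfy it if and only if their shape parameter exceeds one. For shape below one, and for all Pareto errors, the selected number of neighbors stays bounded. For exponential errors, a constant curve and an equally spaced design, it has order $\ln n$, and the maximum error stays away from zero in probability.

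*Key words and phrases:* Cross-validation, log-concave density, median unbiasedness, nearest neighbor median estimates, skewed errors, uniform consistency.

## 1. Introduction

Suppose that observations follow the regression model

$$Y_i=g(x_i)+e_i,\qquad 1\le i\le n. \tag{1.1}$$

The design points $x_i\in[0,1]$ are distinct and non-random, and may depend on $n$. The errors are i.i.d. with distribution function $F$ and median zero. Let $x_{i(1)}=x_i,x_{i(2)},\ldots$ be the design points in order of distance from $x_i$, with ties broken to the left. The nearest neighbor median estimate and its delete-one version are

$$\tilde g_{n,h}(x_i)=\operatorname{med}(Y_{i(1)},\ldots,Y_{i(h)}),\qquad \tilde g_{n,h,-1}(x_i)=\operatorname{med}(Y_{i(2)},\ldots,Y_{i(h)}).$$

The median of an even number of values is the average of the two central ones. MCV selects a minimizer $h_n^*$, over $H_n=\{2,\ldots,\mu_n\}$, of

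$$\operatorname{cv}(h)=\operatorname{med}\{|Y_i-\tilde g_{n,h,-1}(x_i)|,\ 1\le i\le n\}. \tag{1.2}$$

We measure accuracy by $\operatorname{ME}(h)=\max_i|\tilde g_{n,h}(x_i)-g(x_i)|$.

Li (1984) established the consistency of least squares cross-validation for nearest neighbor estimates. Yang and Zheng (1992) treated the $L_1$ criterion for local medians when the errors have a first moment. Zheng and Yang (1998) proposed (1.2) in order to dispense with moments, and proved that $\operatorname{ME}(h_n^*)\to0$ a.s. Under regularity conditions, Yang and Zheng (1997) obtained bounds on $h_n^*$ and a rate of convergence. Later, Leung (2005) proved the asymptotic optimality of robust criteria that average a loss function, assuming symmetric errors. Morell, Otto and Fried (2013) compared MCV with other robust criteria by simulation.

The theorem of Zheng and Yang (1998) assumes a symmetric unimodal error density, so that the inequality of Anderson (1955) applies. The local median itself needs no symmetry, and data with outliers are often skew. This raises a question which we have not found addressed: for which error distributions is MCV uniformly consistent?

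We answer it by a necessary and sufficient condition, under the assumptions listed in Section 3. Symmetry can be replaced by log-concavity, apart from a boundary case that contains the exponential and uniform distributions. On the other side of that boundary MCV is inconsistent. This happens for every Pareto distribution, and even for $\chi_1^2$ errors, which have all moments.

Section 2 explains the condition and gives examples. Section 3 states the theorems, and the Appendix contains the proofs.

## 2. Motivations and Examples

Let $m$ be the median of $|e_1|$. Put $M_k=\operatorname{med}(e_1,\ldots,e_k)$ and $Q(z)=F(z+m)-F(z-m)$, so that $Q(0)=1/2$. Define the *coverage deficits*

$$d_k=\tfrac12-P\{|e_{k+1}-M_k|\le m\}=\tfrac12-EQ(M_k),\qquad k\ge1. \tag{2.1}$$

The sign of $d_k$ tells whether, according to the median criterion, a sample median of $k$ values predicts worse than the true median. If some $d_k$ is negative, MCV prefers a noisy estimate to the true curve.

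For skew errors $Q'(0)$ is usually not zero, so Anderson's argument is unavailable. Median unbiasedness takes its place. Let $f=F'$, and put

$$s=\frac{f(m)-f(-m)}{f(0)},\qquad D(z)=\tfrac12+s\{F(z)-\tfrac12\}-Q(z).$$

Then

$$d_k=ED(M_k)-s\{EF(M_k)-\tfrac12\}, \tag{2.2}$$

and the last term vanishes for odd $k$. Write $\phi_\pm(z)=f(z\pm m)/f(z)$ and $\sigma=\phi_+-\phi_-$. Since $Q'=\sigma f$,

$$D(z)=\int_0^z\{s-\sigma(y)\}f(y)\,dy. \tag{2.3}$$

If $f$ is log-concave, then $\phi_+$ is nonincreasing and $\phi_-$ is nondecreasing on the support. Hence $D\ge0$, and $d_k\ge0$ for odd $k$. This step is a form of the classical optimality of median unbiased procedures under monotone likelihood ratio (Lehmann (1959), Chapter 3), and it works with any radius in place of $m$.

For even $k$ the corresponding statement for all radii is false. With standard exponential errors centered at their median,

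$$P\{|e_3-M_2|>t\}\sim\tfrac49e^{-t},\qquad P\{|e_1|>t\}\sim\tfrac12e^{-t},\qquad t\to\infty.$$

We prove that the inequality nevertheless holds at the radius $m$, for every log-concave density and every even $k$.

Positivity is not enough. For the same exponential errors, $m=\ln\varphi$ with $\varphi=(1+\sqrt5)/2$, and $D(z)=\varphi\{\varphi^{-2}-F(z)\}_+$ on the support. Thus $D$ vanishes near zero, and $d_k$ is geometrically small for odd $k$. The part of the criterion's noise that depends on $k$ has order $n^{-1/2}k^{-1/4}$. The fourth root arises as it does for least median of squares (Rousseeuw (1984), Kim and Pollard (1990)). This noise overtakes the deficit when $k$ has order $\ln n$. As in the law of Erdős and Rényi (1970), such windows are too short for uniform consistency.

Table 1 lists some consequences of the theorems below.

Table 1. MCV under conditions (II)–(IV), with errors centered at their median

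| errors | deficits | behavior of MCV |
|---|---|---|
| gamma or Weibull with shape $>1$; Gumbel, normal, Laplace | $d_k>0$ and $d_k^{1/k}\to1$ | uniformly strongly consistent |
| exponential, uniform | $d_k>0$, geometrically small for odd $k$ | for constant $g$ and $x_i=i/n$, $h_n^*$ has order $\ln n$ and uniform consistency fails |
| gamma or Weibull with shape $<1$; Pareto | $d_k<0$ for large odd $k$ | $h_n^*$ bounded, inconsistent for every $g$ |

## 3. Main Results

We use four conditions.

(I) $F$ is Hölder continuous on the line, $F(0)=1/2$ and $F(m)-F(-m)=1/2$. Near each of $-m$, $0$ and $m$, it has a positive Lipschitz density $f$.

(II) $g$ is Hölder continuous of some order $\alpha\in(0,1]$.

(III) $\max_i|x_i-x_{i(h)}|\le Cn^{-1}h\ln n$ for $1\le h\le n$ and $n\ge2$.

(IV) $\mu_n=o(n/\ln n)$, and $\mu_n\ge n^\epsilon$ for some $\epsilon>0$ and all large $n$.

**Theorem 3.1.** *Under* (I) *and* (IV), *the following are equivalent.*

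(a) $\operatorname{ME}(h_n^*)\to0$ *a.s. for every curve and design satisfying* (II) *and* (III).

(b) $\operatorname{ME}(h_n^*)\to0$ *in probability when $g\equiv0$ and $x_i=i/n$.*

(c) *$d_k>0$ for every $k\ge1$, and $d_k^{1/k}\to1$.*

*If some $d_k$ is negative, there are constants $K$ and $\delta>0$ with the following property. For every curve and design satisfying* (II) *and* (III), *almost surely for all large $n$, we have $h_n^*\le K$, and $|\tilde g_{n,h_n^*}(x_i)-g(x_i)|>\delta$ at more than $\delta n$ design points.*

**Theorem 3.2.** (i) *Let $f$ be a log-concave density with median zero. Then* (I) *holds, and $d_k>0$ for every $k\ge1$. Condition* (c) *holds if and only if $\ln f$ is not affine on any open interval containing $[-m,m]$.*

(ii) *Let* (I) *hold. If $\ln f$ is finite and convex on an open interval containing $[-m,m]$, but is not affine on $[-m,m]$, then $d_k<0$ for all large odd $k$.*

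**Theorem 3.3.** *Let $f$ be log-concave with median zero, and let $\ln f$ be affine on an open interval containing $[-m,m]$. Assume* (IV), *and let $g$ be constant and $x_i=i/n$. Then*

$$\liminf_n\frac{h_n^*}{\ln n}>0\ \text{ a.s.},\qquad h_n^*=O_P(\ln n),\qquad 1/\operatorname{ME}(h_n^*)=O_P(1).$$

The last theorem shows that the positive results concern consistency only. Under skewness the criterion can reward bias, and the upper limit of the search then determines the error.

**Theorem 3.4.** *Assume* (I) *and* (IV), *with $\mu_n=n^{1-o(1)}$ and $x_i=i/n$. Suppose that $f(m)\ne f(-m)$ and that $d_k\ge0$ for all $k$. Then there are $\lambda\ne0$ and $c>0$ such that, for $g(x)=\lambda x^2$, almost surely for all large $n$,*

$$h_n^*\ge\mu_n/2\qquad\text{and}\qquad\operatorname{ME}(h_n^*)\ge c\mu_n/n.$$

**Remark 1.** Let $f$ be symmetric and unimodal, and let (I) hold. Then $\frac12-Q(z)=\int_0^{|z|}\{f(m-y)-f(m+y)\}\,dy$. By (A.2) and (A.3) below, (c) holds exactly when $f$ is not constant on a neighborhood of $m$. The implication (c)$\Rightarrow$(a) does not use the Lipschitz continuity of $f$. Under (IV), it therefore contains the consistency theorem of Zheng and Yang (1998).

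**Remark 2.** Zheng and Yang (1998) state no lower bound on the growth of $\mu_n$, but their proof uses an element of $H_n$ of polynomial order. Lemma A.1(iii) shows that some lower bound is needed.

## Appendix. Proofs of Theorems 3.1–3.4

The letters $c$ and $C$ denote positive constants that may change, $\bar F=1-F$, and $\|\cdot\|_p$ is the $L_p$ norm. We label the design points in increasing order. Put $k=h-1$, $k^*=h_n^*-1$, $\operatorname{cv}_k=\operatorname{cv}(k+1)$, and

$$M_{ik}=\operatorname{med}(e_{i(2)},\ldots,e_{i(k+1)}),\qquad P_k(t)=P\{|e_{k+1}-M_k|\le t\},$$

$$S_k(t)=\#\{i:|Y_i-\tilde g_{n,k+1,-1}(x_i)|\le t\}.$$

The functions $P_k$ are Hölder continuous uniformly in $k$, and $P_k(m)=\frac12-d_k$. Also,

$$S_k(t)>n/2\ \Rightarrow\ \operatorname{cv}_k\le t,\qquad S_k(t)<n/2\ \Rightarrow\ \operatorname{cv}_k>t. \tag{A.1}$$

For small $z>0$,

$$P\{\text{a central order statistic of }e_1,\ldots,e_k\text{ lies outside }[-z,z]\}\le2e^{-ckz^2}, \tag{A.2}$$

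$$P\{M_k>z\}\ge\tfrac14\{2\bar F(z)\}^k,\qquad P\{M_k<-z\}\ge\tfrac14\{2F(-z)\}^k. \tag{A.3}$$

The first bound is Hoeffding's inequality. For the second, at least $2^k/4$ of the possible patterns of exceedances of $z$ have a strict majority of exceedances, and each has probability at least $\bar F(z)^k$. The lower tail is handled in the same way.

**Lemma A.1.** *Under* (I)–(IV) *there is $\gamma>0$ such that the following hold.*

(i) *Almost surely for large $n$, $\sup_t|S_k(t)/n-P_k(t)|\le n^{-\gamma}$ for all $k\le n^{1/2}$.*

(ii) *For each $\delta>0$ there is $A$ such that, almost surely for large $n$, $\operatorname{ME}(k+1)\le\delta$ and $|\operatorname{cv}_k-m|\le\delta$ whenever $A\ln n\le k<\mu_n$.*

(iii) *If $g\equiv0$, then for each $A$ there is $\delta>0$ with $P\{\min_{h\le A\ln n}\operatorname{ME}(h)>\delta\}\to1$.*

(iv) *Almost surely for large $n$, either $k^*>n^{1/2}$ or $d_{k^*}\le n^{-\gamma}$.*

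**Proof.** Replacing $g$ by zero changes every residual and every estimation error by at most $C(k\ln n/n)^\alpha$.

(i) The variables $|e_i-M_{ik}|$ are $2k$-dependent and have distribution function $P_k$. Split them into $2k+1$ classes of i.i.d. variables, and apply the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality to each class. Their empirical distribution function then differs from $P_k$ by more than $n^{-1/5}$ with probability at most $Cn\exp(-cn^{1/10})$. Now use the Borel–Cantelli lemma and the Hölder continuity of $P_k$.

(ii) Apply (A.2) with a union bound over $i$ and $k$. Then use (IV) and the a.s. convergence of $\operatorname{med}_i|e_i|$ to $m$.

(iii) By (A.3), we can choose $\delta$ so that $P\{M_h>\delta\}\ge n^{-1/2}/4$ for all $h\le A\ln n$. For each such $h$ there are at least $cn/\ln n$ disjoint windows. Hence $P\{\operatorname{ME}(h)\le\delta\}\le\exp(-cn^{1/2}/\ln n)$.

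(iv) Let $\bar k=\lfloor n^{\min(\epsilon,1/2)}\rfloor-1$. By (A.2) and the Hölder continuity of $F$, the function $P_{\bar k}$ is uniformly within a negative power of $n$ of the distribution function of $|e_1|$. Thus (i) and (A.1) give $\operatorname{cv}_{\bar k}\le m+n^{-\gamma_1}$ for some $\gamma_1>0$. If $k\le n^{1/2}$, then (i) also gives $S_k(m+n^{-\gamma_1})/n\le\frac12-d_k+n^{-\gamma_2}$ for some $\gamma_2>0$. When $d_k>n^{-\gamma_2}$, it follows that $\operatorname{cv}_k>\operatorname{cv}_{\bar k}$. Decrease $\gamma$ if necessary. ∎

The necessity of (c) requires a bound on the noise with no logarithmic loss. We first control the increments of the remainder in the representation of Bahadur (1966).

**Lemma A.2.** *Let $U_1,U_2,\ldots$ be i.i.d. uniform on $[0,1]$, and let $V_k$ be the $\lceil k/2\rceil$th smallest of the first $k$. Put*

$$G_k(u)=\sum_{j\le k}(I\{U_j\le u\}-u),\qquad R_k=\{G_k(\tfrac12)-G_k(V_k)\}/k.$$

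*For $k<k'\le2k$ and $\tau=(k'-k)/k$,*

$$\|V_k-V_{k'}\|_p\le C_pk^{-1/2}\tau^{1/2},\qquad\|R_k\|_8\le Ck^{-3/4},\qquad\|R_k-R_{k'}\|_8\le Ck^{-3/4}\tau^{1/5}.$$

**Proof.** Given $U_1,\ldots,U_k$, the rank of $V_k$ among the first $k'$ variables is $\lceil k/2\rceil$ plus a binomial $(k'-k,V_k)$ variable. Since $\|V_k-\frac12\|_p\le C_pk^{-1/2}$, this rank differs from $\lceil k'/2\rceil$ by at most $C_p(k'-k)^{1/2}$ in $L_p$. The rank is independent of the order statistics of $U_1,\ldots,U_{k'}$, whose spacings have $L_p$ norm $O(1/k)$. This proves the first bound.

Let $G$ be the centered counting process of $N$ uniform variables. Its oscillation over an interval of length $\delta$ has $L_p$ norm at most $C_p(1+\sqrt{N\delta})$. To see this, condition on the number of points in the interval and use the DKW inequality.

Now let $\delta\le a$, and let $V,V'$ be any random points of $[0,1]$ such that $\Lambda=\lceil1+|V-\frac12|/a+|V-V'|/\delta\rceil$ has bounded moments of every order. On $\{\Lambda=j\}$, both points lie in one of $O(a/\delta)$ fixed intervals of length $3j\delta$. The Cauchy–Schwarz inequality and summation over $j$ give

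$$\|G(V)-G(V')\|_8\le C(a/\delta)^{1/16}(1+\sqrt{N\delta}). \tag{A.4}$$

Taking $a=\delta=k^{-1/2}$ bounds $R_k$. With $G'=G_{k'}-G_k$, we have

$$kR_k-k'R_{k'}=\{G_k(V_{k'})-G_k(V_k)\}+\{G'(V_{k'})-G'(\tfrac12)\}.$$

Apply (A.4) with $a=k^{-1/2}$, taking $\delta=a\tau^{1/2}$ for the first term and $\delta=a$ for the second. Since $k\tau\ge1$, the two norms are at most $Ck^{1/4}\tau^{7/32}$ and $Ck^{1/4}\tau^{1/4}$. Finally, $R_k-R_{k'}=(kR_k-k'R_{k'})/k+\tau R_{k'}$. ∎

Put $\beta=f(m)+f(-m)$, $\omega_n=n^{1/2}(\ln n)^{-1/4}$, and

$$Z_n=\sum_{i=1}^n\Big(I\{|e_i|\le m\}-\frac12+\frac s2\operatorname{sgn}e_i\Big).$$

Fix $\eta<m/4$ so small that $f$ is positive and Lipschitz within distance $3\eta$ of $-m$, $0$ and $m$.

**Lemma A.3.** *Assume* (I) *and* (IV), *with $g\equiv0$ and $x_i=i/n$. There are a constant $A_0$ and centered variables $W_k=W_{nk}$ such that*

$$S_k(t)=\frac n2-nd_k+n\beta(t-m)+Z_n+W_k+o_P(\omega_n), \tag{A.5}$$

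*uniformly for $A_0\ln n\le k<\mu_n$ and $|t-m|\le n^{-1/2}\ln\ln n$. Moreover, for $K\ge A_0\ln n$,*

$$\Big\|\max_{K\le k<\mu_n}|W_k|\Big\|_2\le Cn^{1/2}K^{-1/4}+C\mu_n^{1/2}, \tag{A.6}$$

*and $\mu_n^{1/2}=o(\omega_n)$.*

**Proof.** The medians depend on errors near zero, whereas coverage depends on errors near $\pm m$. We separate the two by conditioning.

Let $\hat e_i=\max\{-\eta,\min(e_i,\eta)\}$, and let $\mathcal G$ be the $\sigma$-field generated by these variables. Let $\hat M_{ik}$ be the delete-one median computed from them, and put $\hat S_k(t)=\#\{i:|e_i-\hat M_{ik}|\le t\}$. By (A.2), we can choose $A_0$ so that $P\{\hat M_{ik}\ne M_{ik}\}\le n^{-3}$ for $k\ge A_0\ln n$. With probability tending to one, $S_k=\hat S_k$ for all these $k$. Also $E\hat S_k(m)=n(\frac12-d_k)+o(1)$. Define

$$W_k=\hat S_k(m)-E\hat S_k(m)-Z_n.$$

Let $|t-m|\le\eta$. Given $\mathcal G$, the variables

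$$\xi_{ik}(t)=I\{|e_i-\hat M_{ik}|\le t\}-I\{|e_i|\le m\},\qquad1\le i\le n,$$

are independent. With $w_i^\pm=I\{\pm e_i\ge\eta\}/P\{\pm e_1\ge\eta\}$, their conditional means are

$$q_{ik}(t)=w_i^+\{F(\hat M_{ik}+t)-F(m)\}-w_i^-\{F(\hat M_{ik}-t)-F(-m)\}.$$

*Proof of* (A.5). Given $\mathcal G$, the difference $\hat S_k(t)-\hat S_k(m)$ is, up to sign, a sum of independent indicators with probabilities at most $C|t-m|$. Use Bernstein's inequality on a grid of mesh $1/n$, together with monotonicity in $t$. The difference is then within $O_P(n^{1/3})$ of its conditional mean, uniformly in $k$ and $t$. That mean is

$$(t-m)\sum_i\big\{w_i^+f(m)+w_i^-f(-m)+O(|t-m|+|\hat M_{ik}|)\big\}.$$

Since $\|\hat M_{ik}\|_8\le Ck^{-1/2}$, we have $E\max_{k\ge A_0\ln n}|\hat M_{ik}|\le C(\ln n)^{-3/8}$. So the mean equals $n\beta(t-m)+o_P(\omega_n)$, uniformly.

*Proof of* (A.6). From now on take $t=m$ and omit it. Let $V_{ik}$ and $R_{ik}$ be the quantities of Lemma A.2 for the sequence $F(e_{i(2)}),F(e_{i(3)}),\ldots$. Put $L_{ik}=(2k)^{-1}\sum_{j=2}^{k+1}\operatorname{sgn}e_{i(j)}$. By definition, $V_{ik}-\frac12=L_{ik}+R_{ik}+O(1/k)$.

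We have $\hat e_j=\chi(F(e_j))$, where $\chi$ is nondecreasing and Lipschitz, and $f(0)\chi(u)=u-\frac12+O((u-\frac12)^2)$. Also, $\hat M_{ik}-\chi(V_{ik})$ is bounded by a constant times a uniform spacing. It follows that

$$\|\hat M_{ik}-\hat M_{ik'}\|_4\le Ck^{-1/2}\tau^{1/2},\qquad q_{ik}=v_i(L_{ik}+R_{ik})+r_{ik},\qquad\|r_{ik}\|_8\le C/k,$$

where $v_i=\{w_i^+f(m)-w_i^-f(-m)\}/f(0)$ has mean $s$. Let $\Sigma_j=\sum_{i\le j}\operatorname{sgn}e_i$. Then $W_k=T_1(k)+\cdots+T_4(k)$, with

$$T_1=\sum_i(\xi_{ik}-q_{ik}),\qquad T_2=\sum_i(v_iR_{ik}-Ev_iR_{ik}),$$

$$T_3=\sum_i(v_i-s)L_{ik}+\sum_i(r_{ik}-Er_{ik}),\qquad T_4=s\Big(\sum_iL_{ik}-\tfrac12\Sigma_n\Big).$$

A sum of $n$ centered $O(k)$-dependent variables, each of $L_8$ norm at most $b$, has $L_8$ norm at most $C(nk)^{1/2}b$. This follows by splitting it into $O(k)$ sums of independent variables. Apply this fact and Lemma A.2 to $T_2$. For $T_1$, apply Rosenthal's inequality conditionally on $\mathcal G$, using

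$$E(\xi_{ik}^2\mid\mathcal G)\le C|\hat M_{ik}|,\qquad E\{(\xi_{ik}-\xi_{ik'})^2\mid\mathcal G\}\le C|\hat M_{ik}-\hat M_{ik'}|.$$

For $T=T_1+T_2$ we obtain

$$\|T(k)\|_8\le Cn^{1/2}k^{-1/4},\qquad\|T(k)-T(k')\|_8\le Cn^{1/2}k^{-1/4}\tau^{1/5}.$$

Since $\sum_j2^{j/8-j/5}<\infty$, dyadic chaining gives $\|\max_{K\le k\le2K}|T(k)|\|_8\le Cn^{1/2}K^{-1/4}$.

For $T_3$, split each $L_{ik}$ into the contributions from the left and from the right of $i$. This turns the first sum into a martingale and a reversed martingale, whose differences have $L_8$ norm $O(k^{-1/2})$. Burkholder's inequality, and the fact above applied to $r_{ik}$, give $\|T_3(k)\|_8\le C(n/k)^{1/2}$. The maximum over $K\le k\le2K$ therefore has norm at most $Cn^{1/2}K^{-3/8}$. Now sum both bounds over dyadic blocks.

For $T_4$, note that each interval of $k+1$ consecutive indices is the window of one design point, and that the two extreme intervals occur $k$ further times in all. Moreover,

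$$\sum_{a=0}^{n-k-1}(\Sigma_{a+k+1}-\Sigma_a)=\sum_{j=n-k}^n\Sigma_j-\sum_{j=0}^k\Sigma_j.$$

Deleting each point from its own window subtracts $\Sigma_n$. Hence

$$|T_4(k)|\le C\max_{j\le\mu_n}(|\Sigma_j|+|\Sigma_n-\Sigma_{n-j}|)$$

for every $k<\mu_n$. Doob's inequality completes the proof. ∎

**Lemma A.4.** *In the setting of Lemma* A.3, *suppose that $d_k\ge0$ for all $k$. There are numbers $p_J>0$, with $p_J\to1$ as $J\to\infty$, that have the following property. Suppose that, along a sequence of sample sizes, there are integers $k_1,\ldots,k_J$ with*

$$k_1\ge A_0\ln n,\qquad k_{j+1}\ge16k_j,\qquad k_J=O(\ln n),\qquad d_{k_j}\le1/n.$$

*Then along that sequence, $\lim_{A\to\infty}\liminf_nP\{k^*<A\ln n\}\ge p_J$.*

**Proof.** Put $X_j=n^{-1/2}k_j^{1/4}W_{k_j}$. By (A.6), $\operatorname{Var}X_j\le C+o(1)$.

Given $\mathcal G$, the variable $W_k$ differs from $\sum_i\xi_{ik}$ by a constant. Let $0\le a\le1/2$. On $\{e_i\ge\eta\}$, we have $|\xi_{ik'}-a\xi_{ik}|\ge1/2$ with conditional probability at least $c|\hat M_{ik'}|$. The same variable vanishes with conditional probability at least $c$, because it vanishes when $e_i>m+\eta$. Since $E|\hat M_{ik'}|\ge c(k')^{-1/2}$,

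$$\operatorname{Var}(W_{k'}-aW_k)\ge cn(k')^{-1/2}.$$

Thus $\operatorname{Var}X_j\ge c$, and $\operatorname{Var}(X_j-X_{j'})\ge c$ for $j\ne j'$. These constants do not depend on $J$.

For a sum of $n$ variables that are $N$-dependent and bounded by $b$, the cumulant of order $\ell$ is $O(nN^{\ell-1}b^\ell)$ (Janson (1988)). For linear combinations of the $X_j$, these cumulants tend to zero when $\ell\ge3$. So every limit point of the law of $(X_1,\ldots,X_J)$ is centered Gaussian and obeys the variance bounds above.

For such a Gaussian vector, Sudakov's inequality gives $E\max_jX_j\ge c\sqrt{\ln J}$, while $\operatorname{Var}\max_jX_j\le\max_j\operatorname{Var}X_j\le C$ (Boucheron, Lugosi and Massart (2013), Chapters 13 and 3). Together with $\operatorname{Var}X_1\ge c$, this yields $\liminf_nP\{\max_jX_j>1\}\ge p_J$, where $p_J>0$ and $p_J\to1$.

Choose $\delta>0$ with $n^{1/2}k_J^{-1/4}\ge3\delta\omega_n$, and take $t=m-(Z_n+2\delta\omega_n)/(n\beta)$. This $t$ is in the range of (A.5) with probability tending to one, so

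$$S_k(t)-n/2=W_k-nd_k-2\delta\omega_n+o_P(\omega_n)$$

uniformly in $k$. With probability at least $p_J-o(1)$, the right side is positive at some $k_j$. By (A.6), with probability at least $1-C\delta^{-1}A^{-1/4}-o(1)$, it is negative for all $k\ge A\ln n$. On the intersection of these events, (A.1) gives $k^*<A\ln n$. ∎

We turn to log-concave densities. Then $F$ and $\bar F$ are also log-concave. Let $\rho$ be the right derivative of $\ln f$, and put

$$\Delta_k=E[\tfrac12-Q(M_k);\,M_k<-m].$$

For $z<-m$ we have $Q(z)\le F(z+m)<1/2$, and $F(-m)=F(m)-\frac12>0$. Hence $\Delta_k\ge c^k$ for some $c>0$.

Suppose that $s<0$, and put $z_0=\inf\{z:\sigma(z)<0\}$. The function $Q$ is strictly decreasing on $[z_0,0]$, and $Q(-m)\le1/2$. Therefore $-m<z_0<0$. Let $\sigma_0$ equal $0$ to the left of $z_0$, $\sigma$ on $(z_0,0]$, and $s$ to the right of $0$. Then $\nu=-d\sigma_0$ is a positive measure on $[z_0,0]$.

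**Lemma A.5.** *Let $f$ be log-concave with median zero, let $s<0$, and let $k=2r$. Put $\Gamma(u)=(2r)^{-1}\binom{2r}r\{u(1-u)\}^{r+1}$. Then*

$$d_k\ge\Delta_k+\frac1{200}\int\Gamma(F)\,d\nu+\frac1{20}E[D(M_k);\,M_k>0].$$

**Proof.** *Step 1: preliminary bounds.* Both $F(-m)F(m)$ and $\bar F(-m)\bar F(m)$ are at most $1/4$, and $F(m)-F(-m)=1/2$. It follows that

$$\min\{F(-m),\bar F(m)\}\ge(3-\sqrt5)/4>0.19.$$

The tangent bounds $F(z)\le\frac12e^{2f(0)z}$ and $\bar F(z)\le\frac12e^{-2f(0)z}$, used at $-m$ and $m$, give $2mf(0)\le\ln2$.

Put $b_0=\ln\{f(0)/f(m)\}$. This is positive, because $f(m)<f(-m)$ and $f(m)f(-m)\le f(0)^2$. Beyond $m$ we have $\rho\le-b_0/m$, so $\bar F(m)\le mf(m)/b_0$. Thus

$$0.19\,b_0e^{b_0}\le mf(0)\le\tfrac12\ln2,\qquad\text{and hence}\qquad e^{b_0}<2.4. \tag{A.7}$$

We also use the elementary bound

$$\frac{a(b-a)}{b(a+b)}\le3-2\sqrt2<0.172,\qquad0<a<b. \tag{A.8}$$

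*Step 2: a majorant of $Q$.* Define

$$H(z)=\tfrac12+\int_0^z\sigma_0f=\tfrac12+s\{F(z)-\tfrac12\}-\int\{F(y)-F(z)\}_+\,\nu(dy).$$

On the support of $f$ we have $H\ge Q$. For $z>0$, $H-Q=D$. For $z<-m$, $H-Q=\int(\frac12-F)\,d\nu+\frac12-Q$.

Let $X<X'$ be the central order statistics, so that $M_k=(X+X')/2$. A fair random choice between $F(X)$ and $F(X')$ has the law of a beta $(r,r)$ variable $B$. With $\Psi(u)=E(u-B)_+$, we get

$$\tfrac12E\{H(X)+H(X')\}=\tfrac12-\int\Psi(F)\,d\nu.$$

Next,

$$\tfrac12\{H(X)+H(X')\}-H(M_k)=\tfrac12\int\{\min(y-X,X'-y)\}_+\,dH'(y),$$

where $dH'\ge-f\,d\nu-|\sigma_0|\rho_+f\,dy$. The tangent bounds for $\ln F$ and $\ln\bar F$ at $y$ give

$$E\{\min(y-X,X'-y)\}_+=\binom{2r}r\int_0^\infty F(y-v)^r\bar F(y+v)^r\,dv\le\frac{2\Gamma(F(y))}{f(y)}.$$

Put $p=P\{M_k<-m\}$. Since $d_k=\frac12-EH(M_k)+E(H-Q)(M_k)$, these facts yield

$$\begin{aligned}d_k\ge\Delta_k&+\int\{\Psi(F)+p(\tfrac12-F)-\Gamma(F)\}\,d\nu\\&-\int|\sigma_0|\rho_+\Gamma(F)\,dy+E[D(M_k);\,M_k>0].\end{aligned} \tag{A.9}$$

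*Step 3: the first integral.* We claim that

$$\Psi(u)+p(\tfrac12-u)\ge\tfrac54\Gamma(u),\qquad0.19\le u\le\tfrac12. \tag{A.10}$$

If $N$ is binomial $(2r,u)$, then $\Psi(u)=E(N-r)_+/(2r)$, as differentiation shows. Keeping only the terms $N=r+1$ and $N=r+2$ gives

$$\frac{\Psi(u)}{\Gamma(u)}\ge\frac r{(r+1)(1-u)^2}\Big\{1+\frac{2(r-1)u}{(r+2)(1-u)}\Big\}.$$

The right side increases with $r$ and $u$. It exceeds $5/4$ at $(r,u)=(3,0.19)$ and at $(2,1/4)$. This leaves two cases.

If $r=2$ and $0.19\le u\le1/4$, the right side exceeds $1$. Also $p\ge4(0.19)^3(0.81)>\Gamma(1/4)\ge\Gamma(u)$, which proves (A.10).

If $r=1$, then $\bar F(M_2)\ge\{\bar F(e_1)\bar F(e_2)\}^{1/2}$. The geometric mean of two independent uniform variables has density $-4w\ln w\ge4w(1-w)$. So $p\ge\int_{0.81}^14w(1-w)\,dw>1/16$. The left side of (A.10) is therefore at least

$$\frac{u^2}2+\frac1{32}-\frac u{16}\ge\frac{3u}{16}\ge\frac{5u}{27}\ge\frac54u^2(1-u)^2.$$

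This proves the claim. The first integral in (A.9) is thus at least $\frac14\int\Gamma(F)\,d\nu$.

*Step 4: the second integral over $y<0$.* Let $z_0<y<0$ and $\rho(y)>0$. Put $a=m\rho(y)$ and $e^{-b}=\phi_+(y)$. Then $\phi_-(y)\le e^{-a}$, $a<b\le b_0$ and $\rho(y+m)\le-b/m$. For almost every such $y$,

$$-\sigma'(y)\ge-\phi_+'(y)\ge e^{-b}(a+b)/m,\qquad|\sigma(y)|\rho(y)\le a(e^{-a}-e^{-b})/m.$$

By convexity of the exponential function, (A.7) and (A.8),

$$\frac{|\sigma|\rho}{-\sigma'}\le\frac{a(e^{b-a}-1)}{a+b}\le\frac{a(b-a)}{b(a+b)}(e^b-1)<0.245.$$

This part of the integral is therefore at most $0.245\int\Gamma(F)\,d\nu$.

*Step 5: the second integral over $y>0$.* This part vanishes if $\rho(0)\le0$. Otherwise put $a=m\rho(0)$ and $b=b_0$, so that $0<|s|\le e^{-a}-e^{-b}$. Define

$$\theta=e^{-b}(1-e^{-a-b}),\qquad\Gamma_*=\int_{1/2}^1\Gamma(u)\,du=\frac{r+1}{8r(2r+1)(2r+3)}.$$

Where $y>0$ and $\rho(y)>0$, we have $\rho(y)\le a/m$ and $f(y)\ge f(0)$. Convexity of $\sinh$ on $[0,\infty)$ gives $(e^{-a}-e^{-b})/(1-e^{-a-b})\le(b-a)/(a+b)$. Hence, by (A.7) and (A.8),

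$$\int_0^\infty|s|\rho_+\Gamma(F)\,dy\le\frac{a(e^{-a}-e^{-b})}{mf(0)}\,\Gamma_*\le\frac{0.172}{0.19}\,\theta\Gamma_*\le0.95\,\theta\Gamma_*. \tag{A.11}$$

For $0<y\le m$, write $\phi_-(y)=\phi_-(0)e^{\zeta}$ and $\phi_+(y)=e^{-b-\zeta'}$, where $\zeta,\zeta'\in[0,\infty]$. We have $\rho\ge a/m$ on $[-m,0]$ and $\rho\le-b/m$ beyond $m$, so $\zeta+\zeta'\ge(a+b)y/m$. Since $\phi_-(0)>e^{-b}$,

$$s-\sigma(y)\ge e^{-b}(e^\zeta-e^{-\zeta'})\ge e^{-b}(1-e^{-(a+b)y/m})\ge\theta y/m.$$

On this range $2F(y)\le2^{y/m}\le1+y/m$. By monotonicity of $\sigma$, it follows that $s-\sigma(y)\ge\theta\{2F(y)-1\}$ for all $y>0$ in the support. By (2.3), $D(z)\ge\theta\{F(z)-\frac12\}^2$ for $z>0$.

It remains to show that $E\{F(M_k)-\frac12\}_+^2\ge\Gamma_*$. For $r=1$, use $F(M_2)\ge\{F(e_1)F(e_2)\}^{1/2}$ to get the lower bound

$$\int_{1/2}^1(w-\tfrac12)^2\,4w(1-w)\,dw=\frac1{60}=\Gamma_*.$$

For $r\ge2$, use $F(M_k)\ge F(X)$. The density of $F(X)$ is $2(1-u)$ times that of $B$. Put $Z=2B-1$, so that $EZ^2=1/(2r+1)$ and $EZ^4=3/\{(2r+1)(2r+3)\}$. By the Cauchy–Schwarz inequality,

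$$E\{F(X)-\tfrac12\}_+^2=\frac{EZ^2-E|Z|^3}8\ge\frac{1-\sqrt{3/7}}{8(2r+1)}>\frac{3/14}{8(2r+1)}\ge\Gamma_*.$$

Thus the left side of (A.11) is at most $0.95\,E[D(M_k);M_k>0]$. Substituting Steps 3–5 in (A.9) proves the lemma. ∎

**Proof of Theorem 3.1.** Suppose that (c) holds. For each $A$, $\min_{k\le A\ln n}d_k=n^{-o(1)}$. Lemma A.1(iv) gives $k^*/\ln n\to\infty$ a.s., and Lemma A.1(ii) then gives (a). Clearly (a) implies (b).

Next suppose that $d_{k_0}<0$. Choose $t<m$ with $P_{k_0}(t)>1/2$. Since $P_k(t)\to P\{|e_1|\le t\}<1/2$, there is $K$ with $\sup_{k\ge K}P_k(t)<1/2$. By Lemma A.1(i) and (ii), almost surely for large $n$,

$$\operatorname{cv}_{k_0}\le t<\operatorname{cv}_k\qquad\text{for all }K\le k<\mu_n.$$

Hence $h_n^*\le K$. For each fixed $h$, the blocking argument of Lemma A.1(i) shows that the proportion of estimation errors exceeding $\delta$ in absolute value tends a.s. to $P\{|M_h|>\delta\}$. For small $\delta$, this limit exceeds $\delta$ for every $h\le K$. This proves the last assertion, and it shows that (b) fails.

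Finally, suppose that all $d_k\ge0$ but (c) fails. Take $g\equiv0$ and $x_i=i/n$. By Lemma A.1(iii), it suffices to find $A$ with $\limsup_nP\{k^*<A\ln n\}>0$. There are two cases.

*Case 1: $d_k\le e^{-ck}$ for some $c>0$ and infinitely many $k$.* For these $k$, take $n=\lfloor\exp\{k/\max(A_0,1/c)\}\rfloor$, and apply Lemma A.4 with $J=1$.

*Case 2: $d_k=0$ for some fixed $k$.* Apart from boundary terms, $S_k(m)$ and $Z_n$ are sums of bounded, stationary, $2k$-dependent variables. So $n^{-1/2}(S_k(m)-n/2,Z_n)$ has a centered normal limit. We show that this limit is nonsingular.

Fix $(a,b)\ne(0,0)$. Select interior indices spaced $2k+1$ apart, and condition on all the other errors. Then $aS_k(m)+bZ_n$ is a sum of independent functions of the selected errors. For a selected $i$, there is a fixed positive probability that all the other errors within $k$ places of $i$ lie in $(0,\eta)$. In that event, for $|e_i-m|<\eta$, the function of $e_i$ equals a constant plus

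$$bI\{e_i\le m\}+aI\{e_i\le m+M_{ik}\}+aI\{k=1\}I\{e_i\le m+e_{i+1}\}.$$

Indeed, all the other residuals involving $e_i$ are then smaller than $m$ in absolute value. The displayed function is not a.s. constant. Hence $\operatorname{Var}\{aS_k(m)+bZ_n\}\ge cn$, which proves nonsingularity.

It follows that, with probability bounded away from zero, $S_k(m)>n/2$ and $Z_n<-n^{1/2}$. By (A.5) and (A.6), $S_{k'}(m)\le n/2+Z_n+o_P(n^{1/2})$ uniformly for $k'\ge A_0\ln n$. On the preceding event, up to a set of probability $o(1)$, (A.1) therefore gives $k^*<A_0\ln n$. ∎

**Proof of Theorem 3.2.** (i) A log-concave density is bounded, and is locally Lipschitz inside its support. Both $F(-m)$ and $\bar F(m)$ are positive, so (I) holds. By reflection we may assume that $s\le0$.

If $k$ is odd or $s=0$, then (2.2) gives $d_k=ED(M_k)$. Here $D\ge0$, and $D(z)\ge\frac12-Q(z)$ for $z<0$, so $d_k\ge\Delta_k$. Lemma A.5 covers the remaining case. Thus

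$$d_k\ge\Delta_k\ge c^k\qquad\text{for all }k. \tag{A.12}$$

By monotonicity, $\sigma$ is constant near zero if and only if both $\phi_+$ and $\phi_-$ are. This means that $\rho(z-m)=\rho(z)=\rho(z+m)$ for almost all $z$ near zero. Since $\rho$ is monotone, it is equivalent to $\ln f$ being affine on an open interval containing $[-m,m]$. In that case $D$ vanishes near zero. By (A.2), $d_k\le Ce^{-ck}$ for odd $k$, and (c) fails.

Otherwise, $D$ is positive at all points of the support on at least one side of zero. If that side is $z>0$, then for each small $\delta>0$, (A.3) gives

$$E[D(M_k);\,M_k>0]\ge\tfrac14D(\delta)\{2\bar F(\delta)\}^k.$$

The analogous bound holds if that side is $z<0$. In the latter case, when $s<0$, the measure $\nu$ also charges every interval $[-\delta,0]$, and $\Gamma(u)^{1/k}\to2\{u(1-u)\}^{1/2}$. Use $d_k=ED(M_k)$ or Lemma A.5, as appropriate, and let $\delta\to0$. This gives $d_k^{1/k}\to1$.

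(ii) For almost all $z$ near zero,

$$\sigma'(z)=\phi_+(z)\{\rho(z+m)-\rho(z)\}+\phi_-(z)\{\rho(z)-\rho(z-m)\}\ge c>0.$$

By (2.3), $D(z)\le-cz^2$ near zero, and $D$ is bounded. For large odd $k$, the asymptotic normality of $M_k$ and (A.2) give $d_k=ED(M_k)\le-c/k+Ce^{-ck}<0$. ∎

**Proof of Theorem 3.3.** We may take $g\equiv0$. The lower bound on $h_n^*$ follows from (A.12) and Lemma A.1(iv).

Since $d_k\le Ce^{-ck}$ for odd $k$, we can choose an odd $k_1$ with $A_0\ln n\le k_1=O(\ln n)$ such that $d_k\le1/n$ for all odd $k\ge k_1$. Apply Lemma A.4 with $k_j=17^{j-1}k_1$, and let $J\to\infty$. This gives $h_n^*=O_P(\ln n)$. Lemma A.1(iii) gives the last assertion. ∎

**Proof of Theorem 3.4.** Let $|\lambda|\le1$. First consider $n^{1/2}\le k<\mu_n$, and put $b=k/(2n)$. The constants in the $O$ terms below do not depend on $\lambda$, $i$ or $k$.

Let $a_{ik}$ be the average of $g(x_{i(j)})-g(x_i)$ over $2\le j\le k+1$. Each of these differences is $O(|\lambda|b)$, and $F(z)=\frac12+f(0)z+O(z^2)$. Hoeffding's inequality therefore gives, almost surely for large $n$,

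$$\tilde g_{n,k+1,-1}(x_i)-g(x_i)=a_{ik}+O(\lambda^2b^2+n^{-1/5}). \tag{A.13}$$

Up to errors of order $b^3+1/n$, the interior points contribute $\lambda b^2/3$ to $n^{-1}\sum_ia_{ik}$. The right boundary contributes $-\lambda b^2$, and the left boundary contributes nothing. Hence

$$\frac1n\sum_iP\{|e_i-a_{ik}|\le t\}=\frac12+\beta(t-m)-\frac23sf(0)\lambda b^2+O\{(t-m)^2+\lambda^2b^2+b^3+1/n\}.$$

Another application of Hoeffding's inequality, together with (A.13), yields

$$\operatorname{cv}_k=m-\kappa b^2+O(\lambda^2b^2+b^3+n^{-1/5}),\qquad\kappa=-\frac{2sf(0)\lambda}{3\beta}.$$

Choose $\lambda$ with $s\lambda<0$, and so small that the remainder is eventually at most $\kappa b^2/3+Cn^{-1/5}$. Since $\mu_n/n=n^{-o(1)}$, the value $\operatorname{cv}_{\mu_n-1}$ is then at most $m-c(\mu_n/n)^2$. It is also smaller than $\operatorname{cv}_k$ for all $n^{1/2}\le k\le\mu_n/2$.

Now consider $k\le n^{1/2}$. We have $d_k\ge0$ and $\inf_kP\{|M_k|\le\eta\}>0$. So $P_k(m-y)\le\frac12-cy$ for small $y>0$, uniformly in $k$. Lemma A.1(i) gives $\operatorname{cv}_k\ge m-Cn^{-\gamma}$, which eventually exceeds $\operatorname{cv}_{\mu_n-1}$.

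Thus $k^*>\mu_n/2$. The analogue of (A.13) for $\tilde g_{n,k+1}$ shows that the error at $x_n=1$ is $-2\lambda b+O(b^2+n^{-1/5})$. This gives the lower bound on $\operatorname{ME}(h_n^*)$. ∎
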